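\documentclass[letterpaper, 10 pt, conference,onecolumn]{IEEEconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\sS}{\mathcal{S}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\DKL}{\mathcal{D}_{\text{KL}}}

\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Problem}{Problem}

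\title{\LARGE \bf On the optimal regret of agents that switch between\\ multiple diffusive data sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study an agent that solves a Kullback-Leibler control task over $N$ steps by running one source at a time, with private randomization and a budget of $m$ switches. The dynamics are diffusive, and the sources are optimal for smooth tasks that share the target behavior of the agent. For every such library and an open dense set of tasks, we show that for large $N$ the optimal regret is, up to constant factors, $\sum_{n=0}^{q}N^{n-q}m^{2-2^{n+1}}$. Here $q$ is the number of derivatives of the task's desirability function that positive combinations of the sources can match everywhere. As $N\to\infty$, the regret therefore decays in $m$ with one of the exponents $0,2,6,14,30,\ldots$ An explicit thresholding rule attains the rate. In one dimension, we build a library of $S$ sources that achieves the exponent $2^S-2$ on all tasks obeying given derivative bounds. In any dimension, a faster rate with $S$ sources forces the task to be, at each time, a linear composition of the sources: locally on an open dense set, and globally for analytic data. A worked example illustrates the results.
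\end{abstract}

\section{INTRODUCTION}
An agent that re-uses behaviors supplied by others, such as navigation services, simulators or pre-trained controllers, can often run only one of them at a time, and every change of source has a price. Garrab\'e and Russo \cite{GR} asked how such sources should be orchestrated and how the resulting performance can be quantified. They found the best deterministic selection rule and introduced its regret with respect to an oracle, which is not tied to the sources. Three questions remain: {\em how close to the oracle can any agent come if it runs one source at a time? How many switches does this take? And how many sources?} We answer them, up to constant factors, for generic smooth tasks with diffusive dynamics. One consequence is that, in one dimension and with fast sampling, each additional well-designed source more than doubles the exponent with which the regret decays in the number of switches.

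\subsubsection*{Related Work} Russo \cite{Russo} formulated the crowdsourcing control problem (CCP), in which the agent mixes the transition densities of the sources. Its integer version was solved in \cite{GR}, where a regret upper bound was proposed in terms of the mismatch between targets and between rewards. The CCP itself was solved by a convex backward recursion in \cite{GLR}. These works neither limit the number of switches nor bound the regret from below. Todorov's compositionality principle \cite{Todorov}, see also \cite{DT}, gives zero regret when the tasks differ only in their terminal rewards and the desirability function of the agent is a positive combination of those of the sources. A mixture can be executed by drawing one component per step. This was recently exploited for language models in \cite{Fu}, where changing the active model also causes an overhead.

For costs that are additive along the trajectory, rounding a relaxed control gives an error linear in the mesh size \cite{Sager}, and rates are known for piecewise constant control of diffusions \cite{Krylov,JPR}. These results do not cover the divergence between laws of state trajectories, which is nonlinear in the law.

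Our proofs borrow several ideas. The drift of a diffusion is concealed in \cite{RSW} by balancing the posterior of a hidden sign; there the drifts can be tuned, while here they are fixed and only the switches are controlled. Our exponent $2$ is the familiar trade-off in tracking a diffusion under proportional costs, see \cite{CRT} and references therein. We also use Lindley's recursion \cite{Lindley}, a moment bound in the spirit of Kingman's \cite{Kingman}, and a discrete form of the It\^o-Tanaka argument \cite{RY}. To our knowledge, the cascade of tracking problems behind the exponents $6,14,30,\ldots$ is new.

\subsubsection*{Contributions} for a diffusive target and smooth tasks that share it (Assumptions \ref{asn:target} and \ref{asn:tasks}): (i) we give regret upper and lower bounds, uniform in the number of steps and in the budget, which match for an open dense set of tasks (Theorem \ref{thm:main}, Proposition \ref{prop:generic}). The upper bound is attained by an explicit agent that never exceeds the budget. The lower bound holds for all randomized agents with memory that meet the budget on average; (ii) for tasks of order $q\ge1$ (Definition \ref{def:order}), we deduce that the CCP has regret of order $N^{-q}$, and that on the order of $\sqrt N$ switches are necessary and sufficient to attain it (Corollary \ref{cor:ccp}); (iii) we prove a converse of the compositionality principle, local for smooth data and global for analytic data (Theorem \ref{thm:converse}); (iv) we find the number of sources needed to guarantee a given rate on all tasks obeying given derivative bounds, exactly in one dimension and within a factor of two in general (Theorem \ref{thm:library}). Finally, the bounds in $m$ extend, up to an additive $O(1/N)$, to sources that have their own targets but the same noise (Proposition \ref{prop:targets}).

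\subsubsection*{Mathematical Preliminaries} we write $k_1:k_2$ for the integers from $k_1$ to $k_2$, $\DKL$ for the Kullback-Leibler divergence, $\|Y\|_s:=\E[|Y|^s]^{1/s}$ and $y_+:=\max(y,0)$. Vectors are in bold, and {\em pdf} stands for probability density function. For a multi-index $\nu$, $\partial^\nu$ is a derivative in the state $\bv{x}\in\R^d$, and $1_a$ is the multi-index of $\partial_a$. The {\em jet} of a smooth positive function $f$ is
\begin{equation*}
\bv{J}_qf(\bv{x}):=\left(\frac{\partial^\nu f(\bv{x})}{f(\bv{x})}\right)_{1\le|\nu|\le q}\in\R^{n_q},\qquad n_q:=\binom{d+q}{q}-1.
\end{equation*}
By the Leibniz rule, $\bv{J}_q(fg)(\bv{x})$ is an invertible affine function of $\bv{J}_qg(\bv{x})$. This map sends $\bv{0}$ to $\bv{J}_qf(\bv{x})$, and its coefficients and those of its inverse are bounded in terms of $|\bv{J}_qf(\bv{x})|$. The inequalities of Burkholder and Doob \cite{Burkholder} imply that, if $s\ge2$ and $W_1,W_2,\ldots$ are martingale differences with $\|W_l\|_s\le\sigma$, then
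\begin{equation}\label{eqn:burkholder}
\Big\|\max_{n\le L}|W_1+\dots+W_n|\Big\|_s\le C_s\sigma\sqrt L.
\end{equation}
The positive constants $c$ and $C$, and those hidden in $O(\cdot)$ and $\asymp$, may change from line to line. They may depend on the problem data and on the orders of the derivatives and moments involved. They never depend on $N$, $m$, the time step, the current state or the agent. Throughout, $N$ exceeds a constant of the same kind.

\section{The set-up}
The state evolves in $\R^d$ from a fixed $\bv{x}_0$ over $N$ steps of length $\Delta:=1/N$. The target behavior is $p_{1:N|0}=\prod_{k=1}^Np_k(\bv{x}_k|\bv{x}_{k-1})$ and the agent has rewards $r^{(0)}_k$. Following \cite{GR}, the cost of a behavior, that is, of a pdf $\pi_{1:N|0}$ of the state trajectory, is
\begin{equation*}
\mathcal{C}\{\pi_{1:N|0}\}:=\DKL(\pi_{1:N|0}||p_{1:N|0})-\sum_{k=1}^N\E_\pi\big[r^{(0)}_k(\bv{X}_k)\big].
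\end{equation*}
Each source $i\in\sS:=1:S$ minimizes the same cost with its own rewards $r_k^{(i)}$. We call the set of sources a {\em library}. For $i\in0:S$, the minimizer has transition pdfs \cite[Lemma 2]{GR}
\begin{equation}\label{eqn:optimal}
\pi_k^{(i)}(\bv{y}|\bv{x})\propto p_k(\bv{y}|\bv{x})e^{v_k^{(i)}(\bv{y})},\qquad v_k^{(i)}(\bv{x}):=r_k^{(i)}(\bv{x})+\ln\int p_{k+1}(\bv{y}|\bv{x})e^{v_{k+1}^{(i)}(\bv{y})}d\bv{y},
\end{equation}
with $v_N^{(i)}:=r_N^{(i)}$. The {\em oracle} is $\bar\pi:=\pi^{(0)}$. The normalizing constants in (\ref{eqn:optimal}) telescope, so $\bar\pi_{1:N|0}\propto p_{1:N|0}\exp\sum_kr_k^{(0)}$. The regret of any behavior, Markov or not, is therefore
\begin{equation}\label{eqn:regret}
R:=\mathcal{C}\{\pi_{1:N|0}\}-\mathcal{C}\{\bar\pi_{1:N|0}\}=\DKL(\pi_{1:N|0}||\bar\pi_{1:N|0}).
\end{equation}
We consider a family of such problems, indexed by $N$, that satisfies two assumptions.

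\begin{Assumption}\label{asn:target}
there is a constant $B$ such that, for all $N$, $k$ and $\bv{x}$, the scaled increment $\bxi:=(\bv{Y}-\bv{x})/\sqrt\Delta$, with $\bv{Y}\sim p_k(\cdot|\bv{x})$, satisfies $|\E[\bxi]|\le B\sqrt\Delta$ and $\E[\exp(|\bxi|^2/B)]\le B$, and has pdf at least $1/B$ on the unit ball.
\end{Assumption}

A smooth function on $[0,1]\times\R^d$ is {\em admissible} if each of its partial derivatives of positive order is bounded.

\begin{Assumption}\label{asn:tasks}
there are admissible functions $v^{(i)}$, $i\in0:S$, independent of $N$, such that $\partial^\nu v_k^{(i)}(\bv{x})=\partial^\nu v^{(i)}(k\Delta,\bv{x})+O(\Delta)$ for each $\nu\ne0$.
\end{Assumption}

We call $v^{(0)}$ the {\em task} and $h^{(i)}:=\exp v^{(i)}$ the {\em desirability functions}, and we let $g^{(i)}:=h^{(i)}/h^{(0)}$. Tasks carry the topology of uniform convergence of each derivative of positive order.

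\begin{Remark}\label{rem:rewards}
Assumption \ref{asn:target} holds for the Euler scheme of a diffusion with bounded drift and bounded, uniformly elliptic covariance. Every admissible $v$ arises from some rewards: set $v_k=v(k\Delta,\cdot)$ and solve (\ref{eqn:optimal}) for $r_k$.
\end{Remark}

\section{The control problem and its optimal regret}
At step $k$, an {\em agent} chooses $I_k\in\sS$ as a measurable function of $\bv{X}_{0:k-1}$ and of private random variables. Given all of these, $\bv{X}_k$ is drawn from $\pi_k^{(I_k)}(\cdot|\bv{X}_{k-1})$. The behavior of the agent is the pdf of $\bv{X}_{1:N}$, and its number of switches is $M:=\#\{k\in1:N-1\,:\,I_{k+1}\ne I_k\}$.

\begin{Problem}\label{prob:main}
given $m\in1:N$, minimize the regret (\ref{eqn:regret}) over the agents with $\E[M]\le m$. The infimum is denoted by $R^\ast(N,m)$.
\end{Problem}

\begin{Remark}
the selection problem of \cite{GR} allows the agents for which $I_k$ is a function of $\bv{X}_{k-1}$. The CCP allows those that draw $I_k$ afresh at each step, with weights depending on $\bv{X}_{k-1}$. Both classes are feasible for $m=N$. Randomization can help because the cost depends on the law of the states alone.
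\end{Remark}

\begin{Definition}\label{def:order}
the {\em margins} are $\eta_0:=+\infty$ and, for $q\ge1$,
\begin{equation*}
\eta_q:=\inf_{t,\bv{x}}\ \min_{|\bv{u}|=1}\ \max_{i\in\sS}\ \langle\bv{u},\bv{J}_qg^{(i)}(t,\bv{x})\rangle.
\end{equation*}
The task has {\em order} $q$ if $\eta_q>0>\eta_{q+1}$.
\end{Definition}

The margins are non-increasing in $q$, so the order is unique. By separation and the Leibniz rule, $\eta_q>0$ means that the convex hull of $\bv{J}_qh^{(1)},\ldots,\bv{J}_qh^{(S)}$ contains, at every $(t,\bv{x})$, a ball of fixed radius around $\bv{J}_qh^{(0)}$. Likewise, $\eta_q<0$ means that $\bv{J}_qh^{(0)}$ is outside this hull at some point. Our main result is the following.

\begin{Theorem}\label{thm:main}
let Assumptions \ref{asn:target} and \ref{asn:tasks} hold, let $q\ge0$ and define
\begin{equation}\label{eqn:rate}
\varrho_q(N,m):=\sum_{n=0}^q\frac{1}{N^{q-n}\,m^{2^{n+1}-2}}.
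\end{equation}
There are constants $c,C,N_0$ such that, for all $N\ge N_0$ and $m\in1:N$:
\begin{itemize}
\item[(i)] if $\eta_q>0$, some agent with $M\le m$ almost surely has $R\le C\varrho_q(N,m)$;
\item[(ii)] if $\eta_{q+1}<0$, every agent with $\E[M]\le m$ has $R\ge c\varrho_q(N,m)$.
\end{itemize}
In particular, $R^\ast(N,m)\asymp\varrho_q(N,m)$ for every task of order $q$.
\end{Theorem}

The ratio of term $n$ to term $n-1$ in (\ref{eqn:rate}) is $Nm^{-2^n}$. The rate thus changes regime at $m=N^{1/2},N^{1/4},\ldots,N^{1/2^q}$, and below the last threshold it is $m^{-(2^{q+1}-2)}$. Part (i) is proved in Section \ref{sec:upper} and part (ii) in Section \ref{sec:lower}. We first check that the two parts generically meet.

\begin{Proposition}\label{prop:generic}
fix admissible $v^{(1)},\ldots,v^{(S)}$. The tasks that have an order form an open dense set. Moreover, if $S\le n_q$, the tasks with $\eta_q<0$ form an open dense set.
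\end{Proposition}
\begin{proof}
each margin is continuous in the task, which gives openness. We claim that if $\eta_j\le0$, then an arbitrarily small change of the task makes $\eta_j<0$. Given a small $\epsilon>0$, choose $t$, $\bv{x}$ and a unit vector $\bv{u}$ with $\max_i\langle\bv{u},\bv{J}_jg^{(i)}(t,\bv{x})\rangle<\epsilon$. Fix a smooth compactly supported $\phi$ equal to $1$ near the origin, and let
\begin{equation*}
f(\bv{y}):=1+2\epsilon\,\phi(\bv{y}-\bv{x})\sum_{1\le|\nu|\le j}u_\nu(\bv{y}-\bv{x})^\nu/\nu!.
\end{equation*}
Then $\bv{J}_jf(\bv{x})=2\epsilon\bv{u}$ is outside the hull of the $\bv{J}_jg^{(i)}(t,\bv{x})$, so $\bv{0}$ is outside the hull of the $\bv{J}_j(g^{(i)}/f)(t,\bv{x})$. Hence the task $v^{(0)}+\ln f$ has $\eta_j<0$. Each derivative of $\ln f$ is $O(\epsilon)$, which proves the claim.

If $S\le n_q$, the hull of $S$ points of $\R^{n_q}$ has empty interior. Thus $\eta_q\le0$ for every task, and the claim gives the second statement. For the first, take any task and the smallest $q$ with $\eta_{q+1}\le0$. A small change makes $\eta_{q+1}<0$ and keeps $\eta_q>0$.
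\end{proof}

\section{Finding a rate-optimal solution to Problem \ref{prob:main}}\label{sec:upper}
We begin with a description that is valid for every agent. Let $\sF_k:=\sigma(\bv{X}_{0:k})$ and $\bxi_k:=(\bv{X}_k-\bv{X}_{k-1})/\sqrt\Delta$. An observer of the states assigns to the active source the prior and posterior weights
\begin{equation*}
\alpha_k^{(i)}:=\Prob(I_k=i|\sF_{k-1}),\qquad\beta_k^{(i)}:=\Prob(I_k=i|\sF_k).
\end{equation*}
Let $g_k^{(i)}:=\exp(v_k^{(i)}-v_k^{(0)})$ and $Z_k^{(i)}(\bv{x}):=\int\bar\pi_k(\bv{y}|\bv{x})g_k^{(i)}(\bv{y})d\bv{y}$. Given $\sF_{k-1}$, the pdf of $\bv{X}_k$ is $F_k\,\bar\pi_k(\cdot|\bv{X}_{k-1})$, and Bayes' rule gives $\bbe_k$:
\begin{equation}\label{eqn:bayes}
F_k(\bv{y}):=\sum_{i\in\sS}\alpha_k^{(i)}\frac{g_k^{(i)}(\bv{y})}{Z_k^{(i)}(\bv{X}_{k-1})},\qquad\beta_k^{(i)}=\frac{\alpha_k^{(i)}g_k^{(i)}(\bv{X}_k)}{Z_k^{(i)}(\bv{X}_{k-1})F_k(\bv{X}_k)}.
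\end{equation}
By the chain rule, $R=\sum_k\E[D_k]$, where $D_k:=\int F_k\ln F_k\,\bar\pi_k(\bv{y}|\bv{X}_{k-1})d\bv{y}$. We also let $\chi_k^2:=\int(F_k-1)^2\,\bar\pi_k(\bv{y}|\bv{X}_{k-1})d\bv{y}$. For $\nu\ne0$, set $\Phi_k^{(i),\nu}:=\partial^\nu g_k^{(i)}/Z_k^{(i)}$ and define the {\em errors}
\begin{equation*}
e_k^\nu:=\partial^\nu F_k(\bv{X}_{k-1})=\sum_{i\in\sS}\alpha_k^{(i)}\Phi_k^{(i),\nu}(\bv{X}_{k-1}),\qquad E_{k,j}:=\max_{1\le|\nu|\le j}|e_k^\nu|.
\end{equation*}
For $k<N$, the value that $e_{k+1}^\nu$ would take if the agent kept its source is
\begin{equation*}
f_k^\nu:=\sum_{i\in\sS}\beta_k^{(i)}\Phi_{k+1}^{(i),\nu}(\bv{X}_k).
\end{equation*}
The next three lemmas are proved in the Appendix. Unless stated otherwise, Assumptions \ref{asn:target} and \ref{asn:tasks} are in force from now on.

\begin{Lemma}\label{lem:step}
for every agent, the conditional pdf of $\bv{X}_k$ given $\sF_{k-1}$ satisfies Assumption \ref{asn:target} with a larger $B$, and so does $\bar\pi_k$. Moreover,
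\begin{equation}\label{eqn:Phi}
Z_k^{(i)}=g_k^{(i)}(1+O(\Delta)),\qquad\Phi_k^{(i),\nu}=\frac{\partial^\nu g^{(i)}}{g^{(i)}}(k\Delta,\cdot)+O(\Delta),
\end{equation}
so that the errors are bounded. For each $n\ge0$,
\begin{equation}\label{eqn:step}
c\sum_{j=1}^n\Delta^jE_{k,j}^2-C\Delta^{n+1}\le D_k\le\chi_k^2\le C\sum_{j=1}^n\Delta^jE_{k,j}^2+C\Delta^{n+1}.
\end{equation}
\end{Lemma}

\begin{Lemma}\label{lem:cascade}
for every agent, $f_k^\nu=e_k^\nu+W_k^\nu+\varepsilon_k^\nu$, where $|\varepsilon_k^\nu|\le C\Delta(1+|\bxi_k|^2)$ and
\begin{equation*}
W_k^\nu:=\sqrt\Delta\,\big\langle\bga_k^\nu,\bxi_k-\E[\bxi_k|\sF_{k-1}]\big\rangle,\qquad\bga_k^\nu:=\big(e_k^{\nu+1_a}-e_k^\nu e_k^{1_a}\big)_{a\in1:d}.
\end{equation*}
Moreover, $\sum_{k=1}^{N-1}\E|e_{k+1}^\nu-f_k^\nu|\le C\,\E[M]$.
\end{Lemma}

\begin{Lemma}\label{lem:queue}
let $s\ge2$, $\kappa>0$, and let $W_1,\ldots,W_k$ be martingale differences with $\|W_l\|_{3s}\le\sigma$. Then
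\begin{equation*}
\Big\|\max_{n\in0:k}\Big(\Big|\sum_{l=k-n+1}^kW_l\Big|-n\kappa\Big)\Big\|_s\le C_s\frac{\sigma^2}{\kappa}.
\end{equation*}
\end{Lemma}

\begin{Remark}
Lemma \ref{lem:cascade} explains the exponents. The errors of order $j+1$ act as the volatility of those of order $j$, and the switches supply a control of total variation about $m$. Such a control can hold a process of volatility $\gamma$ within about $\gamma^2/m$ of zero. Starting from an error of size $1$ at order $q+1$, the successive sizes are $m^{-1},m^{-3},m^{-7},\ldots$
\end{Remark}

\subsubsection*{The thresholding agent} let $q\ge1$ and $\eta_q>0$. Set $\eta:=\eta_q/(2\sqrt{n_q})$ and $\theta:=m/(2N)$. By (\ref{eqn:Phi}), the convex hull of the $S$ vectors $(\Phi_k^{(i),\nu}(\bv{x}))_{1\le|\nu|\le q}$ has support function at least $\eta_q/2$ on the unit sphere. It therefore contains $[-\eta,\eta]^{n_q}$, for all $k$ and $\bv{x}$.

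The agent draws $I_1$ from weights $\bal_1$ such that $E_{1,q}=0$. At step $k+1$ it tosses an independent private coin. With probability $1-\theta$ it keeps its source. With probability $\theta$ it redraws the source from a probability vector $\bom_{k+1}$ satisfying
\begin{equation}\label{eqn:agent}
\sum_{i\in\sS}\omega_{k+1}^{(i)}\Phi_{k+1}^{(i),\nu}(\bv{X}_k)=-\mathrm{sat}_\eta\Big(\frac{1-\theta}{\theta}f_k^\nu\Big),\qquad1\le|\nu|\le q,
\end{equation}
where $\mathrm{sat}_\eta$ is the projection onto $[-\eta,\eta]$. We take the solution of least norm, which is $\sF_k$-measurable. Hence $\bal_{k+1}=(1-\theta)\bbe_k+\theta\bom_{k+1}$. With (\ref{eqn:bayes}), this lets the agent compute all weights recursively from the states.

\subsubsection*{Proof of Theorem \ref{thm:main}(i)} for $q=0$, (\ref{eqn:step}) with $n=0$ shows that an agent that never switches has $R\le C$. Let $q\ge1$. We bound the errors of the thresholding agent pathwise ({\bf Step $1$}) and in mean ({\bf Step $2$}), and then enforce the budget almost surely ({\bf Step $3$}).

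\noindent{\bf Step $1$.} Let $\kappa:=\theta\eta/2=\eta m\Delta/4$ and $1\le|\nu|\le q$. By (\ref{eqn:agent}),
\begin{equation*}
e_{k+1}^\nu=(1-\theta)f_k^\nu-\mathrm{sat}_{2\kappa}\big((1-\theta)f_k^\nu\big).
\end{equation*}
For either choice of sign, Lemma \ref{lem:cascade} then gives
\begin{equation*}
\pm e_{k+1}^\nu\le(\pm f_k^\nu-2\kappa)_+=(\pm e_k^\nu\pm W_k^\nu\pm\varepsilon_k^\nu-2\kappa)_+.
\end{equation*}
This is Lindley's recursion with an inequality. Since $e_1^\nu=0$, induction yields $\pm e_{k+1}^\nu\le\max_{n\in0:k}\sum_{l=k-n+1}^k(\pm W_l^\nu\pm\varepsilon_l^\nu-2\kappa)$. Hence
\begin{equation}\label{eqn:pathwise}
|e_{k+1}^\nu|\le\max_{n\in0:k}\Big(\Big|\sum_{l=k-n+1}^kW_l^\nu\Big|-n\kappa\Big)+\sum_{l=1}^k(|\varepsilon_l^\nu|-\kappa)_+.
\end{equation}

\noindent{\bf Step $2$.} Fix $s\ge2$. The $\bxi_l$ are uniformly sub-Gaussian by Lemma \ref{lem:step}, so
\begin{equation*}
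\|(|\varepsilon_l^\nu|-\kappa)_+\|_s\le\Delta\big\|\big(C(1+|\bxi_l|^2)-\eta m/4\big)_+\big\|_s\le C\Delta e^{-cm}.
\end{equation*}
If $|\nu|\le j\le q$, then $|\bga_l^\nu|\le CE_{l,j+1}$, because the errors are bounded. Conditioning on $\sF_{l-1}$ gives $\|W_l^\nu\|_{3s}\le C\sqrt\Delta\|E_{l,j+1}\|_{3s}$. By (\ref{eqn:pathwise}) and Lemma \ref{lem:queue},
\begin{equation*}
\max_k\|E_{k,j}\|_s\le\frac Cm\max_k\|E_{k,j+1}\|_{3s}^2+Ce^{-cm}.
\end{equation*}
Starting from $E_{k,q+1}\le C$, induction on $n\in0:q$ gives, for every $s\ge2$,
\begin{equation}\label{eqn:moments}
\max_k\|E_{k,q+1-n}\|_s\le C_s\,m^{1-2^n}.
\end{equation}
Summing (\ref{eqn:step}) with $n=q$ over $k$, we obtain
\begin{equation*}
R\le C\sum_{j=1}^q\Delta^{j-1}\max_k\|E_{k,j}\|_2^2+C\Delta^q\le C\varrho_q(N,m).
\end{equation*}

\noindent{\bf Step $3$.} The number $K$ of redraws is binomial with mean at most $m/2$, so $\Prob(K>m)\le2^{-m}\E[2^K]\le2^{-m}e^{m/2}\le e^{-m/6}$. Modify the agent so that it keeps its source after the $m$-th redraw. It then has $M\le m$.

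Let $\Lambda$ and $\Lambda'$ be the likelihood ratios of the original and modified behaviors with respect to the oracle. The two agents coincide on $\{K\le m\}$, so $\E_{\bar\pi}|\Lambda-\Lambda'|\le2e^{-m/6}$. For any agent, the likelihood ratio is $\prod_kF_k(\bv{X}_k)$, and $\chi_k^2\le C\Delta$ by (\ref{eqn:step}) with $n=0$. Thus $\Lambda$ and $\Lambda'$ have second moments at most $(1+C\Delta)^N\le C$ under $\bar\pi$.

The Cauchy-Schwarz inequality applied to $\int_y^{y'}(1+\ln z)dz$ gives $|y\ln y-y'\ln y'|\le C|y-y'|^{1/2}(1+y+y')$ for $y,y'\ge0$. Applying it again under $\bar\pi$,
\begin{equation*}
\big|\E_{\bar\pi}[\Lambda'\ln\Lambda']-\E_{\bar\pi}[\Lambda\ln\Lambda]\big|\le C\big(\E_{\bar\pi}|\Lambda-\Lambda'|\big)^{1/2}\le Ce^{-m/12}\le C\varrho_q(N,m).
\end{equation*}
The modified agent therefore has the required regret. \QED

\section{Regret analysis}\label{sec:lower}
We now show that no agent does better. Given an agent, let $\mu$ be the joint law of its trajectory and of an independent time step $k$, uniform on $1:N-1$. The first lemma, proved in the Appendix, says that no agent can avoid an open set.

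\begin{Lemma}\label{lem:visit}
for every non-empty open $\sU\subset(0,1)\times\R^d$ there is $c_\sU>0$ such that, for all large $N$ and every agent, $\mu\big((k\Delta,\bv{X}_{k-1})\in\sU\big)\ge c_\sU$.
\end{Lemma}

The second says that an error at order $j+1$ forces an error at order $j$.

\begin{Lemma}\label{lem:interpolation}
let $j\ge1$, $0<\lambda\le1$ and $\sqrt\Delta\,\lambda\le\delta\le\lambda/2$. Every agent with $\E[M]\le m$ satisfies
\begin{equation*}
\mu(E_{k,j+1}\ge\lambda)\le\mu(E_{k,j}\ge\delta)+C\frac{m\delta}{\lambda^2},
\end{equation*}
with $C$ independent of $\lambda$ and $\delta$.
\end{Lemma}
\begin{proof}
suppose $E_{k,j+1}\ge\lambda$ and $E_{k,j}<\delta$. Then $|e_k^{\nu+1_a}|\ge\lambda$ for some $a$ and some $\nu$ with $|\nu|=j$, and so $|\bga_k^\nu|\ge\lambda-\delta^2\ge\lambda/2$. It thus suffices to bound, for each such $\nu$, the $\mu$-measure of
\begin{equation*}
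\mathcal{A}_k:=\{|e_k^\nu|<\delta,\ |\bga_k^\nu|\ge\lambda/2\}\in\sF_{k-1}.
\end{equation*}
Let $H$ be the even $C^1$ function that equals $z^2/2$ on $[-2\delta,2\delta]$ and is affine on each side of this interval. It is convex, non-negative and $2\delta$-Lipschitz. For $|z|\le\delta$,
\begin{equation*}
H(z+w)\ge H(z)+H'(z)w+\tfrac12\min(w^2,\delta^2).
\end{equation*}
On $\mathcal{A}_k$, let $\bv{u}:=\bga_k^\nu/|\bga_k^\nu|$. By Lemma \ref{lem:step}, $\bxi_k$ falls in each of the two caps $\{|\bxi|\le1,\ \pm\langle\bv{u},\bxi\rangle\ge1/2\}$ with conditional probability at least $c$. On at least one of them, $|W_k^\nu|\ge\sqrt\Delta\lambda/4$. Since $W_k^\nu$ has zero conditional mean and $\delta\ge\sqrt\Delta\lambda$, we get, using Jensen's inequality outside $\mathcal{A}_k$,
\begin{equation*}
\E[H(e_k^\nu+W_k^\nu)]\ge\E[H(e_k^\nu)]+c\Delta\lambda^2\,\Prob(\mathcal{A}_k).
\end{equation*}
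Also, $H(e_{k+1}^\nu)\ge H(e_k^\nu+W_k^\nu)-2\delta(|\varepsilon_k^\nu|+|e_{k+1}^\nu-f_k^\nu|)$. Summing over $k$ and using Lemma \ref{lem:cascade},
\begin{equation*}
c\lambda^2\Delta\sum_{k=1}^{N-1}\Prob(\mathcal{A}_k)\le\E[H(e_N^\nu)]+C\delta(1+\E[M])\le C\delta m.
\end{equation*}
The result follows because $(N-1)\Delta\ge1/2$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}(ii)} we first find an unavoidable error at order $q+1$ ({\bf Step $1$}). We then propagate it to the order at which it costs the most ({\bf Step $2$}).

\noindent{\bf Step $1$.} Since $\eta_{q+1}<0$, there are a unit vector $\bv{u}$ and a non-empty open set $\sU$ on which $\langle\bv{u},\bv{J}_{q+1}g^{(i)}\rangle\le-c$ for all $i\in\sS$. By (\ref{eqn:Phi}), there is a constant $\lambda_{q+1}\in(0,1]$ such that $E_{k,q+1}\ge\lambda_{q+1}$ whenever $(k\Delta,\bv{X}_{k-1})\in\sU$, whatever the weights. Lemma \ref{lem:visit} gives $\mu(E_{k,q+1}\ge\lambda_{q+1})\ge c_\sU$.

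\noindent{\bf Step $2$.} Choose $\epsilon\in(0,1/2]$ with $qC\epsilon\le c_\sU/2$, where $C$ is a constant valid in Lemma \ref{lem:interpolation} for all $j\le q$. Define
\begin{equation*}
\lambda_j:=\epsilon\lambda_{j+1}^2/m\quad(j\in1:q),\qquad T_j:=\Delta^{j-1}\lambda_j^2\quad(j\in1:q+1).
\end{equation*}
Then $\lambda_j\le\lambda_{j+1}/2$ and $\lambda_{q+1-n}\asymp m^{1-2^n}$. Hence $\max_jT_j\asymp\varrho_q(N,m)$.

Let $j^\ast$ maximize $T_j$. The ratio
\begin{equation*}
\frac{T_j}{T_{j+1}}=\frac{\lambda_j^2}{\Delta\lambda_{j+1}^2}=\frac{\epsilon^2\lambda_{j+1}^2}{m^2\Delta}
\end{equation*}
increases with $j$, and it is at least $1$ at $j=j^\ast$ if $j^\ast\le q$. Thus $\lambda_j\ge\sqrt\Delta\lambda_{j+1}$ for all $j\in j^\ast:q$. For each of these $j$, Lemma \ref{lem:interpolation} applies with $\lambda=\lambda_{j+1}$ and $\delta=\lambda_j$, and its last term is $C\epsilon$. It follows that $\mu(E_{k,j^\ast}\ge\lambda_{j^\ast})\ge c_\sU/2$. Summing (\ref{eqn:step}) with $n=q+1$ over $k$ now gives
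\begin{equation*}
R\ge c\,T_{j^\ast}-C\Delta^{q+1}.
\end{equation*}
Since $T_{j^\ast}\ge T_{q+1}=\lambda_{q+1}^2\Delta^q$, the last term is absorbed for large $N$. \QED

We can now compare selection, mixing and limited switching.

\begin{Corollary}\label{cor:ccp}
let Assumptions \ref{asn:target} and \ref{asn:tasks} hold and let the task have order $q\ge1$. As $N\to\infty$: (i) the optimal regret of the CCP is $\asymp N^{-q}$; (ii) budgets $m_N$ give $R^\ast(N,m_N)=O(N^{-q})$ if and only if $\liminf m_N/\sqrt N>0$; (iii) if at some point $\nabla v^{(i)}\ne\nabla v^{(0)}$ for all $i\in\sS$, then every agent without private randomization has $R\ge c$, however often it switches.
\end{Corollary}
\begin{proof}
since $\eta_q>0$, the CCP admits weights with $E_{k,q}=0$ at every step. By (\ref{eqn:step}), their regret is $O(N^{-q})$. Theorem \ref{thm:main}(ii) with $m=N$ gives the matching lower bound. Claim (ii) follows from $N^q\varrho_q=\sum_{n=0}^qN^nm^{2-2^{n+1}}$: this sum is at least $N/m^2$, and it is bounded when $m\ge c\sqrt N$. In (iii), $\bal_k$ is a vertex of the simplex, so $E_{k,1}\ge c$ near the given point. Lemma \ref{lem:visit} and (\ref{eqn:step}) with $n=1$ give $R\ge c-C\Delta$.
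\end{proof}

\subsubsection*{A converse of compositionality} in the setting of \cite{Todorov}, the oracle is a mixture of the trajectory laws of the sources, so a single initial draw gives zero regret. The next result shows that a composition is necessary for any rate better than $\varrho_{S-1}$. It does not require the task to have an order.

\begin{Theorem}\label{thm:converse}
let Assumptions \ref{asn:target} and \ref{asn:tasks} hold. Suppose that $R^\ast(N,m)/\varrho_{S-1}(N,m)\to0$ along some sequence of pairs with $N\to\infty$. Then, for every $t\in[0,1]$, each point of an open dense subset of $\R^d$ has a neighborhood on which
\begin{equation}\label{eqn:composition}
h^{(0)}(t,\cdot)=\sum_{i\in\sS}w^{(i)}h^{(i)}(t,\cdot)
\end{equation}
for some constants $w^{(i)}\ge0$, which may depend on $t$ and on the neighborhood. If the $h^{(i)}(t,\cdot)$, $i\in0:S$, are real analytic, then (\ref{eqn:composition}) holds on all of $\R^d$.
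\end{Theorem}
\begin{proof}
Theorem \ref{thm:main}(ii) implies $\eta_S\ge0$, so $\bv{0}$ lies in the hull of the $\bv{J}_Sg^{(i)}$ at every point. Fix $t$ and let $\bv{g}:=(g^{(i)}(t,\cdot))_{i\in\sS}$. Let $\sV_j(\bv{x})\subseteq\R^S$ be the span of the $\partial^\nu\bv{g}(\bv{x})$ with $1\le|\nu|\le j$, and $\sV_0:=\{\bv{0}\}$. The dimensions of $\sV_0,\ldots,\sV_S$ are bounded, integer valued and lower semicontinuous. Hence they are locally constant on an open dense set.

Take $\bv{x}$ in this set and a probability vector $\bal$ with $\sum_i\alpha^{(i)}\bv{J}_Sg^{(i)}(t,\bv{x})=\bv{0}$. Let $w^{(i)}:=\alpha^{(i)}/g^{(i)}(t,\bv{x})$ and $G:=\langle\bv{w},\bv{g}\rangle$. Then $G(\bv{x})=1$ and $\bv{w}\perp\sV_S(\bv{x})$, so $\dim\sV_S(\bv{x})\le S-1$. Consequently $\sV_j=\sV_{j+1}$ near $\bv{x}$, for some $j\le S-1$.

If $j=0$, then $\bv{g}$ is constant near $\bv{x}$. Otherwise, choose a basis of $\sV_j(\bv{x})$ among its generators. The same derivatives form a basis on a ball around $\bv{x}$. On this ball, each derivative of $\bv{g}$ of order $j+1$ is a combination of them with smooth coefficients. Along each ray from $\bv{x}$, the vector $(\partial^\nu G)_{1\le|\nu|\le j}$ therefore solves a homogeneous linear differential equation with zero initial value, and so it vanishes. In both cases $G=1$ near $\bv{x}$, which is (\ref{eqn:composition}). The last statement follows by analytic continuation.
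\end{proof}

\subsubsection*{Designing the sources} the sources do not know the task. Nevertheless, one small library can serve a whole class of tasks.

\begin{Theorem}\label{thm:library}
let Assumption \ref{asn:target} hold, $q\ge1$ and $\Gamma>0$. Let $\mathcal{T}$ be the set of tasks, realized as in Assumption \ref{asn:tasks}, with $\sup|\partial^\nu v^{(0)}|<\Gamma$ for $1\le|\nu|\le q$. Then, with constants and a threshold on $N$ that may depend on the task:
\begin{itemize}
\item[(i)] there is a library of $2n_q+1$ sources, whose desirability functions depend only on $d$, $q$ and $\Gamma$, such that $R^\ast(N,m)\le C\varrho_q(N,m)$ for every task in $\mathcal{T}$. If $d=1$, then $q+1$ sources suffice;
\item[(ii)] every library of at most $n_q$ sources satisfying Assumption \ref{asn:tasks} has $R^\ast(N,m)\ge c\varrho_{q-1}(N,m)$ for an open dense set of tasks in $\mathcal{T}$.
\end{itemize}
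\end{Theorem}
\begin{proof}
part (ii) follows from Proposition \ref{prop:generic} and Theorem \ref{thm:main}(ii). For (i), it suffices to find positive functions $h^{(i)}(\bv{x})$, with admissible logarithms, such that the hull of their jets contains a fixed ball around $\bv{0}$ at every $\bv{x}$. Indeed, replacing $h^{(i)}(\bv{x})$ by $h^{(i)}(A\bv{x})$, $A\ge1$, multiplies coordinate $\nu$ of the jets by $A^{|\nu|}$, so the ball can be made as large as we wish. The jets $\bv{J}_qh^{(0)}$ are bounded over $\mathcal{T}$, so for large $A$ every task in $\mathcal{T}$ has $\eta_q>0$. Remark \ref{rem:rewards} and Theorem \ref{thm:main}(i) then apply. We build the functions for general $d$ ({\bf Step $1$}) and reduce their number for $d=1$ ({\bf Step $2$}).

\noindent{\bf Step $1$.} Let $\sV$ be the span of $\cos\langle\bv{z},\cdot\rangle$ and $\sin\langle\bv{z},\cdot\rangle$, where $\bv{z}$ ranges over the multi-indices with $1\le|\bv{z}|\le q$. Its dimension is $2n_q$. For every $\bv{x}$ and unit $\bv{u}\in\R^{n_q}$, the functional $f\mapsto\sum_\nu u_\nu\partial^\nu f(\bv{x})$ is non-zero on $\sV$. Otherwise the polynomial $\sum_\nu u_\nu(\sqrt{-1}\,\bv{z})^\nu$, of degree at most $q$, would vanish at all multi-indices with $|\bv{z}|\le q$. It would then be zero by Newton's interpolation formula.

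Let $f^{(1)},\ldots,f^{(2n_q+1)}$ be the vertices of a simplex in $\sV$ with $0$ in its interior, scaled so that $|f^{(i)}|\le1/2$. Set $h^{(i)}:=1+f^{(i)}$. A non-zero functional is positive at some vertex, so $\max_i\langle\bv{u},\bv{J}_qh^{(i)}(\bv{x})\rangle>0$. By periodicity and compactness, this maximum is bounded away from zero, as required.

\noindent{\bf Step $2$.} Let $d=1$ and $q=2n$. The frequencies $1:n$ suffice in Step $1$, since the polynomial would then vanish at the $q+1$ points $-n:n$. This gives $q+1$ sources.

For $q=2n+1$, start from the $2n+1$ functions just built (the constant $1$ if $n=0$). They are annihilated by $\mathcal{L}:=\partial\prod_{z=1}^n(\partial^2+z^2)$, which has order $q$. Let $\ell$ be the linear form with $\ell(\bv{J}_qh)=\mathcal{L}h/h$. The $q$-jets of our functions lie in the hyperplane $\{\ell=0\}$, which is a graph over the first $2n$ coordinates. Their hull thus contains a fixed ball $\mathcal{B}$ of this hyperplane around $\bv{0}$.

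Add the function $e^x$. Its jet is $\bv{1}=(1,\ldots,1)$, and $\ell(\bv{1})>0$. For small $\lambda>0$, the jet $(\lambda,\ldots,\lambda^q)$ of $e^{\lambda x}$ is close to $\bv{0}$ and has $\ell>0$. It therefore lies in the interior of the hull of $\mathcal{B}\cup\{\bv{1}\}$. By the Leibniz rule, multiplying all $q+1$ functions by $e^{-\lambda x}$ moves this point to $\bv{0}$ through a fixed invertible affine map. This gives the required ball.
\end{proof}

For $d=1$ we have $n_q=q$. Hence $S\ge2$ sources can guarantee the rate $\varrho_{S-1}$, which tends to $m^{-(2^S-2)}$ as $N\to\infty$. By Proposition \ref{prop:generic} and Theorem \ref{thm:main}(ii), no library of $S$ sources can guarantee a better one.

\subsubsection*{Sources with their own targets} the common target is needed only for the precise dependence on $N$. In place of Assumptions \ref{asn:target} and \ref{asn:tasks}, suppose that $\bar\pi_k$ and the $\pi_k^{(i)}$ satisfy the bounds of Assumption \ref{asn:target} and that
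\begin{equation}\label{eqn:general}
\pi_k^{(i)}(\bv{y}|\bv{x})=\bar\pi_k(\bv{y}|\bv{x})\exp\Big(\langle\bv{b}^{(i)}(k\Delta,\bv{x}),\bv{y}-\bv{x}\rangle+O(\Delta+|\bv{y}-\bv{x}|^2)\Big),
\end{equation}
where the vector fields $\bv{b}^{(i)}$ and all their derivatives are bounded. This covers Euler schemes with a common covariance $\Sigma$ whose drifts differ from that of the oracle by $\Sigma\bv{b}^{(i)}$. For words $w$ in the alphabet $1:d$, define $J^{(i),\emptyset}:=1$ and
\begin{equation}\label{eqn:words}
J^{(i),wa}:=\partial_aJ^{(i),w}+b_a^{(i)}J^{(i),w}.
\end{equation}
Define the margins as before, with $(J^{(i),w})_{1\le|w|\le q}$ in place of $\bv{J}_qg^{(i)}$.

\begin{Proposition}\label{prop:targets}
under these hypotheses, parts (i) and (ii) of Theorem \ref{thm:main} hold with the bounds $R\le Cm^{2-2^{q+1}}+C/N$ and $R\ge cm^{2-2^{q+1}}-C/N$, respectively.
\end{Proposition}
\begin{proof}
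index the errors by words, with $\Phi_k^{(i),w}:=J^{(i),w}(k\Delta,\cdot)$ and $e_k^w:=\sum_i\alpha_k^{(i)}\Phi_k^{(i),w}(\bv{X}_{k-1})$, and let $F_k:=\sum_i\alpha_k^{(i)}\pi_k^{(i)}/\bar\pi_k$. The proof of Lemma \ref{lem:cascade} rests only on (\ref{eqn:general}), (\ref{eqn:words}) and the bounds of Assumption \ref{asn:target}. Lemmas \ref{lem:cascade}--\ref{lem:interpolation} and the bound (\ref{eqn:moments}) thus hold with the same proofs. By (\ref{eqn:general}),
\begin{equation*}
F_k(\bv{X}_{k-1}+\sqrt\Delta\bxi)=1+\sqrt\Delta\sum_{a=1}^de_k^a\xi_a+O\big(\Delta e^{C|\bxi|+C\Delta|\bxi|^2}\big).
\end{equation*}
For large $N$, the remainder has mean square $O(\Delta^2)$ under $\bar\pi_k$. As in the Appendix, this gives (\ref{eqn:step}) for $n\le1$.

The upper bound follows from (\ref{eqn:moments}) for $E_{k,1}$, from (\ref{eqn:step}) with $n\le1$, and from Step $3$ of the proof of Theorem \ref{thm:main}(i). For the lower bound, define the $\lambda_j$ as before. If $\lambda_1\ge\sqrt\Delta$, Lemma \ref{lem:interpolation} applies for all $j\in1:q$, and (\ref{eqn:step}) with $n=1$ gives $R\ge c\lambda_1^2-C\Delta$. If $\lambda_1<\sqrt\Delta$, this inequality follows from $R\ge0$.
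\end{proof}

\section{Example}
Consider a vehicle on a line, with target $p_k(\cdot|x)=\mathcal{N}(x,\Delta)$ and only a terminal reward, $ux$. Then $v^{(0)}(t,x)=ux+u^2(1-t)/2$, and the oracle travels at mean speed $u$. We compare two libraries.

In the first, the services travel at constant mean speeds $u_i\ne u$, some above $u$ and some below. Here $\bv{J}_2g^{(i)}=(u_i-u,(u_i-u)^2)$. The first coordinate takes both signs and the second is always positive, so the order is $1$. Whatever the number of services,
\begin{equation*}
R^\ast(N,m)\asymp N^{-1}+m^{-2}.
\end{equation*}

The second library has three services, $h^{(i)}(x)=2+\cos(x+2\pi i/3)$, each of which attracts the vehicle towards its own periodic set of positions. Let $0<|u|<1/\sqrt{15}$. The unique combination of the $h^{(i)}$ that matches $y\mapsto e^{u(y-x)}$ to second order at $x$ is $1+u^2-u^2\cos(y-x)+u\sin(y-x)$. Its coefficients are
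\begin{equation*}
w^{(i)}=\tfrac16(1+u^2)+\tfrac23|u|\sqrt{1+u^2}\,\cos(\varphi+2\pi i/3),
\end{equation*}
for a phase $\varphi$ that depends on $x$. They are positive because $15u^2<1$. By periodicity, $\eta_2>0$. Every combination satisfies $h'''+h'=0$, while $u^3+u\ne0$, so $\eta_3<0$. The order is $2$, and
\begin{equation*}
R^\ast(N,m)\asymp N^{-2}+N^{-1}m^{-2}+m^{-6}.
\end{equation*}
With fast enough sampling, regret $\epsilon$ thus takes about $\epsilon^{-1/2}$ switches with the first library and $\epsilon^{-1/6}$ with the second. With either library, Corollary \ref{cor:ccp}(iii) shows that the regret of deterministic selection stays bounded away from zero.

\section{Conclusions}
For a diffusive target shared by smooth tasks, we determined the optimal regret of an agent with a switching budget, up to constant factors and for an open dense set of tasks. The rate is set by one integer, the order to which the sources can match the task, and a thresholding rule attains it. The same analysis gave a converse of the compositionality principle and libraries of minimal or nearly minimal size. We did not determine sharp constants, their growth with $q$, or the exact rate for the tasks that have no order. The agent is also assumed to know the pdfs of the sources.

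\appendix
\subsubsection*{Proof of Lemma \ref{lem:step}} write $\bv{y}=\bv{x}+\sqrt\Delta\bxi$. The pdf $\pi_k^{(i)}$, $i\in0:S$, is obtained from $p_k$ by multiplying by $\exp(v_k^{(i)}(\bv{y})-v_k^{(i)}(\bv{x}))$ and normalizing. Since $v_k^{(i)}$ is $C$-Lipschitz, this factor lies between $e^{-C|\bxi|}$ and $e^{C|\bxi|}$, and it equals $1+O(\sqrt\Delta|\bxi|e^{C|\bxi|})$. The normalizing constant thus lies in $[c,C]$, and the three bounds of Assumption \ref{asn:target} persist with a larger $B$. They are also preserved by mixtures.

Each ratio $\partial^\nu g_k^{(i)}/g_k^{(i)}$ is a polynomial in the derivatives of $\ln g_k^{(i)}$. By Assumption \ref{asn:tasks}, it is bounded and within $O(\Delta)$ of the same ratio for $g^{(i)}(k\Delta,\cdot)$. In particular, $|\partial^\nu g_k^{(i)}(\bv{y})|\le Cg_k^{(i)}(\bv{x})e^{C|\bxi|}$. A first order Taylor expansion, with $\E_{\bar\pi_k}[\bxi]=O(\sqrt\Delta)$, gives $Z_k^{(i)}=g_k^{(i)}(1+O(\Delta))$. This proves (\ref{eqn:Phi}).

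Now let $\bv{x}=\bv{X}_{k-1}$. The same derivative bounds give
\begin{equation}\label{eqn:taylor}
F_k(\bv{y})=F_k(\bv{x})+\sum_{1\le|\nu|\le n}\Delta^{|\nu|/2}e_k^\nu\frac{\bxi^\nu}{\nu!}+O\big(\Delta^{(n+1)/2}e^{C|\bxi|}\big).
\end{equation}
Note that $\sum_{1\le|\nu|\le n}\Delta^{|\nu|}(e_k^\nu)^2\asymp\sum_{j=1}^n\Delta^jE_{k,j}^2$. Since $F_k$ has mean $1$ under $\bar\pi_k$, we have $D_k\le\chi_k^2\le\E_{\bar\pi_k}[(F_k(\bv{Y})-F_k(\bv{x}))^2]$. The upper bound in (\ref{eqn:step}) follows from (\ref{eqn:taylor}).

The divergence dominates the squared Hellinger distance. On $\{|\bxi|\le1\}$, we have $F_k\le C$ and the pdf of $\bxi$ is at least $c$. Hence
\begin{equation*}
D_k\ge\E_{\bar\pi_k}\big[(\sqrt{F_k}-1)^2\big]\ge c\int_{|\bxi|\le1}\big(F_k(\bv{x}+\sqrt\Delta\bxi)-1\big)^2d\bxi.
\end{equation*}
For polynomials of degree at most $n$, the $L^2$ norm on the unit ball is equivalent to the Euclidean norm of the coefficients. Together with (\ref{eqn:taylor}), this gives the lower bound. \QED

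\subsubsection*{Proof of Lemma \ref{lem:cascade}} let $\bv{x}:=\bv{X}_{k-1}$, $\bze:=\bv{X}_k-\bv{x}$ and $\tau:=\Delta+|\bze|^2=\Delta(1+|\bxi_k|^2)$. If $\tau\ge1$, the bound on $\varepsilon_k^\nu$ holds because $e_k^\nu$, $f_k^\nu$ and $\bga_k^\nu$ are bounded. Assume $\tau<1$.

By (\ref{eqn:Phi}) and Taylor's formula, (\ref{eqn:general}) holds with $\bv{b}^{(i)}=\nabla\ln g^{(i)}$. Below, $\bv{b}^{(i)}$ is evaluated at $(k\Delta,\bv{x})$, and $\bar{\bv{b}}:=\sum_i\alpha_k^{(i)}\bv{b}^{(i)}$. Bayes' rule gives
\begin{equation*}
\beta_k^{(i)}=\alpha_k^{(i)}\big(1+\langle\bv{b}^{(i)}-\bar{\bv{b}},\bze\rangle+O(\tau)\big).
\end{equation*}
The ratios $J^{(i),\nu}:=\partial^\nu g^{(i)}/g^{(i)}$ have bounded derivatives and satisfy $J^{(i),\nu+1_a}=\partial_aJ^{(i),\nu}+b_a^{(i)}J^{(i),\nu}$, which is (\ref{eqn:words}). Hence
\begin{equation*}
\Phi_{k+1}^{(i),\nu}(\bv{X}_k)=\Phi_k^{(i),\nu}(\bv{x})+\sum_{a=1}^d\big(\Phi_k^{(i),\nu+1_a}(\bv{x})-b_a^{(i)}\Phi_k^{(i),\nu}(\bv{x})\big)\zeta_a+O(\tau).
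\end{equation*}
Multiply the two expansions and sum over $i$. The terms in $b_a^{(i)}\Phi_k^{(i),\nu}$ cancel, and $\bar b_a=e_k^{1_a}+O(\Delta)$. Thus $f_k^\nu=e_k^\nu+\langle\bga_k^\nu,\bze\rangle+O(\tau)$. Since $\E[\bze|\sF_{k-1}]=O(\Delta)$, the first claim follows.

For the second, $|e_{k+1}^\nu-f_k^\nu|\le C\sum_i|\alpha_{k+1}^{(i)}-\beta_k^{(i)}|$, and
\begin{equation*}
\alpha_{k+1}^{(i)}-\beta_k^{(i)}=\E\big[1_{\{I_{k+1}=i\}}-1_{\{I_k=i\}}\,\big|\,\sF_k\big].
\end{equation*}
Therefore $\E|e_{k+1}^\nu-f_k^\nu|\le C\,\Prob(I_{k+1}\ne I_k)$, and it remains to sum over $k$. \QED

\subsubsection*{Proof of Lemma \ref{lem:queue}} for $L=1,2,4,\ldots$, let $Y_L$ be the maximum of $|\sum_{l=k-n+1}^kW_l|$ over $n\le\min(2L,k)$. This is at most twice the largest modulus of a forward partial sum of the last $\min(2L,k)$ differences. Hence $\|Y_L\|_{3s}\le C_s\sigma\sqrt L$ by (\ref{eqn:burkholder}). Grouping the indices $L\le n<2L$, the maximum in the statement lies between $0$ and $\sum_L(Y_L-L\kappa)_+$. Since $(Y_L-L\kappa)_+\le\min(Y_L,Y_L^3/(L\kappa)^2)$,
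\begin{equation*}
\|(Y_L-L\kappa)_+\|_s\le C_s\frac{\sigma^2}{\kappa}\min\Big(\frac{\kappa\sqrt L}{\sigma},\frac{\sigma}{\kappa\sqrt L}\Big).
\end{equation*}
The sum of these minima over dyadic $L$ is bounded by an absolute constant. \QED

\subsubsection*{Proof of Lemma \ref{lem:visit}} we steer the state into $\sU$ by a change of measure with bounded second moment. The set $\sU$ contains the product of a time interval of length $\tau>0$ and a ball with center $\bv{z}$ and radius $\rho$. Let $V(\bv{x}):=(\rho^2+|\bv{x}-\bv{z}|^2)^{1/2}$. Its gradient and Hessian are bounded, and $|\nabla V|^2\ge1/2$ outside the ball.

Given $A>0$, define a law $\mathbb{Q}$ of the state trajectory by adding, on the unit ball, the odd function $-A\sqrt\Delta\langle\nabla V(\bv{X}_{k-1}),\bxi\rangle$ to the conditional pdf of $\bxi_k$ given $\sF_{k-1}$. By Lemma \ref{lem:step}, for large $N$ the result is a pdf, and its $\chi^2$ divergence from the original one is at most $CA^2\Delta$. Hence $\E[(d\mathbb{Q}/d\Prob)^2]\le e^{CA^2}$.

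The change leaves the conditional mean of $|\bxi_k|^2$ unchanged. It shifts that of $\bxi_k$ by $-c_dA\sqrt\Delta\nabla V(\bv{X}_{k-1})$, where $c_d:=\int_{|\bxi|\le1}\xi_1^2d\bxi$. Taylor's formula gives, with $C$ independent of $A$,
\begin{equation*}
\E_{\mathbb{Q}}[V(\bv{X}_k)-V(\bv{X}_{k-1})]\le\Delta\big(C-c_dA\,\E_{\mathbb{Q}}|\nabla V(\bv{X}_{k-1})|^2\big).
\end{equation*}
Sum over $k$ and use $V\ge0$. Under $\mathbb{Q}$, the expected fraction of steps with $\bv{X}_{k-1}$ outside the ball is then at most $C/A$. Fix $A$ so that this is at most $\tau/4$. For large $N$, a fraction at least $\tau/2$ of the steps have $k\Delta$ in the time interval. Hence, with $k$ uniform, the event $(k\Delta,\bv{X}_{k-1})\in\sU$ has probability at least $\tau/4$ under $\mathbb{Q}$. By the Cauchy-Schwarz inequality, its $\mu$-measure is at least $(\tau/4)^2e^{-CA^2}$. \QED

\end{document}
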